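\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\boldsymbol{1}_{#1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\En}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Uniform Risk Bounds for Learning\\with Reversible Data Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves uniform risk bounds for dependent data from a symmetry of the process, without any decay of its correlations. For every semi-algebraic class of bounded losses, and more generally every o-minimal one, the empirical risk approaches the conditional risk uniformly over the class, at a polynomial rate that is the same for all stationary reversible Markov chains. No mixing time, density or sequential complexity is involved. The result covers linear classifiers and neural networks under the zero-one loss, but fails for some classes of VC-dimension two. For classes with one parameter, we show that the optimal rate is $n^{-1/3}$, up to a logarithmic factor. Finally, we prove that semi-algebraic convex scenario programs are consistent uniformly over all such chains, although no bound depending only on the number of variables can hold.
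\end{abstract}

\section{Introduction}

A uniform risk bound certifies all the models of a class at once, and thus covers the output of any training algorithm. For dependent data, such bounds are usually obtained in one of two ways. Either the process is assumed to mix, and the bound degrades with a mixing time that is rarely known. Or the process is arbitrary, and the class must have a finite sequential dimension, which excludes even thresholds on the real line.

Lauer \cite{Lauer} sought bounds that need neither assumption, and stated that the VC bounds for independent data hold unchanged for all dependent sequences. This statement is false. If one example with a uniformly random label is repeated $n$ times, then one of the two constant classifiers has empirical risk $0$ and marginal risk $1/2$, contradicting Theorem~3 of \cite{Lauer} for large $n$. The proof given there uses the symmetry of each difference between the sample and the ghost sample where their joint symmetry is needed.

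This paper shows that the goal can nevertheless be reached for a large family of processes. The example forces us to consider the conditional risk, since a trajectory says nothing about regions that it cannot reach. Our only assumption on the process is that it is driven by a stationary reversible Markov chain. The chain may be unknown, may mix arbitrarily slowly, and need not be ergodic.

We also address a question left open in \cite{Lauer}: whether the guarantees for convex scenario programs \cite{CC,CG} extend to dependent scenarios.

\paragraph{Related work}
Uniform bounds on the marginal risk are known under $\beta$-mixing \cite{Yu,MR} and under Dobrushin-type conditions \cite{DDDJ,CLW}. Ergodicity alone gives uniform convergence for VC classes, but no rate \cite{AN}.

For the conditional risk, the closest result is that of Rakhlin, Sridharan and Tewari \cite{RST}: convergence is uniform over all processes exactly when the sequential fat-shattering dimensions are finite. Work on online learning goes beyond such classes by constraining the conditional distributions \cite{HRS,WGS,BK} or by considering processes that can be simulated \cite{VSGR}. In particular, \cite{BK} reduces linear classifiers to thresholds in that setting. Reversibility is of a different nature, since any distribution can occur as a conditional distribution.

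The idea that reversibility can replace mixing in learning goes back to Aldous and Vazirani \cite{AV}. They bound the mistakes of specific learners against a fixed target along a random walk. A uniform bound must instead handle a model chosen after the whole trajectory has been seen.

Several of our tools have classical sources. Forward and backward martingales are combined as in \cite{LZ,NPSS}, and Lemma~\ref{lem:three} is a three-point relative of an identity of Lehmann \cite{Leh}. The lower bound uses random homeomorphisms of the line, studied in \cite{DKNP}, together with the Ramsey argument behind Pestov's fixed point theorem \cite{Pes}. Ramsey's theorem was applied to the learning of thresholds in \cite{ALMM}.

\paragraph{Contribution}
The key observation is that the Cram\'er--von Mises distance between two distributions on the line is a sum of two terms exchanged by time reversal. Along a reversible chain, one of them is nearly a forward martingale difference and the other nearly a backward one. This lets us remove the parameters of a model one at a time, with the following results.
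\begin{itemize}
\item Every tame class satisfies a uniform risk bound with a polynomial rate that does not depend on the chain (Sect.~\ref{sec:main}).
\item The bound extends to arbitrary sequences, at a price given by their relative entropy to the reversible chains (Sect.~\ref{sec:arbitrary}).
\item Reversibility cannot be weakened to stationarity, nor tameness to a finite VC-dimension (Sect.~\ref{sec:necessity}).
\item With one parameter, the optimal exponent is $1/3$ for losses that depend on transitions, and $1/2$ for losses that depend on states (Sect.~\ref{sec:one}).
\item The solution of a tame convex scenario program violates the next scenario with a probability that tends to zero, on average over time and uniformly over the chains (Sect.~\ref{sec:scenario}).
\end{itemize}

The main limitation is quantitative. Our exponent decreases exponentially with the number of parameters, and we do not know whether it has to decrease at all. The result on the next scenario comes without a useful rate.

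\section{Preliminaries}

This section fixes the setting and proves the identity on which the upper bounds rest.

\subsection{Learning framework}

Let $S_0,\dots,S_n$ be random states in a standard Borel space. The data are $Z_t=u(S_{t-1},S_t)\in\R^p$, for a measurable map $u$. Dependence on two states allows for autoregression, while classification typically has $Z_t=u(S_t)$. For a loss $\ell:\R^d\times\R^p\to[0,1]$, the empirical and conditional risks of a parameter $\theta\in\R^d$ are
$$
\hat L_n(\theta)=\frac1n\sum_{t=1}^n\ell(\theta,Z_t),\qquad
L_n(\theta)=\frac1n\sum_{t=1}^n\E[\ell(\theta,Z_t)\mid S_0,\dots,S_{t-1}].
$$
Conditional expectations are computed from fixed transition kernels, so that $L_n$ can be evaluated at a data-dependent $\theta$. For a Markov chain, $L_n(\theta)$ is the expected loss on a fresh transition from a uniformly chosen training state. For i.i.d.\ states and $Z_t=u(S_t)$, it is the usual risk.

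\begin{definition}[Reversible chain]
A \emph{reversible chain} is a stationary Markov chain $(S_t)_{t\in\mathbb Z}$ such that $(S_0,S_1)$ and $(S_1,S_0)$ have the same distribution.
\end{definition}

Examples are i.i.d.\ sequences and the stationary versions of random walks on undirected graphs, Metropolis samplers and Langevin diffusions. Independent observation noise can be included in the state.

\begin{definition}[Tame sets and functions]
Fix an o-minimal expansion of the real field. A set or a function is \emph{tame} if it is definable in this structure.
\end{definition}

The reader may take ``tame'' to mean semi-algebraic. By \cite{Wil}, the exponential function may also be allowed. We use only three facts \cite{vdD}.
\begin{itemize}
\item[(T1)] Tame sets are Borel, and anything defined from tame objects by a first-order formula is tame.
\item[(T2)] If $A\subset\R\times\R^p$ is tame, the sections $\{s:(s,z)\in A\}$ have a uniformly bounded number of connected components.
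\item[(T3)] The sections of a tame set form a class of finite VC-dimension.
\end{itemize}
All suprema below are universally measurable. The letter $C$ denotes constants that depend on the tame functions involved, but never on the chain or on $u$.

\subsection{Basic tools}

For finite signed measures $\alpha,\beta,\nu$ on $\overline\R=[-\infty,\infty]$ and $v\in[0,1]$, let
$$
F_\alpha(s,v)=\alpha([-\infty,s))+v\,\alpha(\{s\}),\qquad \|\alpha\|=\sup|F_\alpha|,
$$
$$
T(\alpha,\beta,\nu)=\int\!\!\int_0^1F_\alpha(s,v)F_\beta(s,v)\,dv\,\nu(ds),\qquad
\En(\alpha,\beta)=T(\alpha-\beta,\alpha-\beta,\alpha).
$$
For probability measures, $\|\alpha-\beta\|$ is the Kolmogorov distance and $\En(\alpha,\beta)$ is the squared Cram\'er--von Mises distance. The variable $v$ only serves to break ties.

\begin{lemma}[Three-point identity]\label{lem:three}
For all finite signed measures,
\begin{equation}\label{eq:cyclic}
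T(\alpha,\beta,\nu)+T(\beta,\nu,\alpha)+T(\nu,\alpha,\beta)=\alpha(\overline\R)\beta(\overline\R)\nu(\overline\R).
\end{equation}
For all probability measures,
\begin{equation}\label{eq:energy}
\tfrac13\|\alpha-\beta\|^3\le\En(\alpha,\beta)=T(\alpha,\alpha,\beta-\alpha)+T(\beta,\beta,\alpha-\beta).
\end{equation}
\end{lemma}
\begin{proof}
For probability measures, $T(\alpha,\beta,\nu)$ is the probability that the last of three independent draws from $\alpha,\beta,\nu$ is the largest, with ties broken at random. This gives \eqref{eq:cyclic}, which extends by linearity. In particular, $T(\alpha,\alpha,\alpha)=1/3$ and $2T(\alpha,\beta,\alpha)=1-T(\alpha,\alpha,\beta)$. Expanding $\En$ gives
$$
\En(\alpha,\beta)=T(\alpha,\alpha,\beta)+T(\beta,\beta,\alpha)-2/3.
$$
This is the equality in \eqref{eq:energy}, and it shows that $\En$ is symmetric.

Now suppose that $\alpha([-\infty,s])=a$ and $\beta([-\infty,s])=a-\epsilon$ with $\epsilon>0$. Under $\alpha\otimes dv$, the function $F_\alpha$ is uniformly distributed on $[0,1]$. Wherever $F_\alpha<a$, we have $F_\beta\le a-\epsilon$. Hence $\En(\alpha,\beta)\ge\int_0^\epsilon x^2dx$. The case of the opposite sign follows by symmetry.
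\end{proof}

We also use the inequalities of Azuma and Pinsker, and the entropy inequality $\int f\,d\alpha\le\KL(\alpha\|\beta)+\log\int e^f d\beta$.

\section{Risk bounds for tame classes}
\label{sec:main}

Define exponents by $\gamma_0=1/2$ and $1/\gamma_d=9(1+1/\gamma_{d-1})$, so that $\gamma_d\ge 9^{-d}/4$. Our main result is the following (proof in App.~\ref{app:main}).

\begin{theorem}[Uniform risk bound without mixing]\label{thm:main}
For every tame loss $\ell:\R^d\times\R^p\to[0,1]$, there is a constant $C$ such that, for every reversible chain, every $u$ and all $n,q\ge1$,
$$
\Big(\E\sup_{\theta}|L_n(\theta)-\hat L_n(\theta)|^q\Big)^{1/q}\le C\,(q/n)^{\gamma_d}.
$$
Consequently, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\forall\theta\in\R^d,\quad |L_n(\theta)-\hat L_n(\theta)|\le eC\left(\frac{\log(e/\delta)}{n}\right)^{\gamma_d}.
$$
\end{theorem}

\begin{example}[Classification]
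The zero-one loss of linear classifiers is tame. So is that of any fixed neural network architecture with ReLU, threshold or sigmoid units, with no constraint on the weights or the inputs. These classes typically have an infinite sequential dimension. Theorem~\ref{thm:main} certifies any of their members trained on examples collected by a stationary random walk on an undirected network, whatever its size and its bottlenecks.
\end{example}

\begin{example}[Switched autoregression]
Let $Z_t=(S_{t-1},S_t)$ and
$$
\ell(\theta,(x,x'))=\min\{1,|x'-A_{j(x)}x|^2\},
$$
where the mode $j(x)$ is selected by a polyhedral partition of fixed complexity. The parameter $\theta$ collects the matrices and the partition. This loss is neither convex nor continuous, but it is tame. The data need not follow the model.
\end{example}

\subsection{Bounds for arbitrary sequences}
\label{sec:arbitrary}

For any distribution $P$ of $(S_0,\dots,S_n)$, define its \emph{irreversibility} as
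$$
\iota_n=\inf_Q\KL(P\|Q),
$$
where $Q$ ranges over the distributions of reversible chains.

\begin{corollary}\label{cor:arbitrary}
For every tame loss and every sequence, stationary or not,
$$
\E\sup_\theta|L_n(\theta)-\hat L_n(\theta)|\le C\left(\frac{1+\iota_n}{n}\right)^{\gamma_d}.
$$
\end{corollary}
\begin{proof}
Fix $Q$ and let $\iota=\KL(P\|Q)$. We may assume $\iota\le n$. Let $\Delta$ be the uniform deviation computed with the kernel of $Q$. By Theorem~\ref{thm:main}, $X=n\Delta^{1/\gamma_d}$ has $L^q(Q)$ norm at most $Cq$ for all $q\ge1$, so that $\E_Qe^{X/C}\le2$ for a larger $C$. The entropy inequality gives $\E_PX\le C(1+\iota)$, and Jensen's inequality then bounds $\E_P\Delta$ as required.

The conditional risks under $P$ and $Q$ differ by at most the average total variation distance between the two kernels. By Pinsker's inequality and the chain rule, this average has expectation at most $\sqrt{\iota/(2n)}$.
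\end{proof}

For instance, a kernel reversible for $\pi$ but started from $\nu$ has $\iota_n\le\KL(\nu\|\pi)$. Consider also a stationary Markov chain in which $(S_0,S_1)$ has distribution $M$ and $(S_1,S_0)$ has distribution $M'$. Comparing it with the reversible chain built from $(M+M')/2$ gives $\iota_n/n\le\KL(M\|M')/2$, which is half its entropy production.

\subsection{Necessity of the assumptions}
\label{sec:necessity}

\begin{example}[Stationarity is not enough]
Let the state be a dyadic subinterval of $[0,1]$. It moves to one of its two halves at random, except at depth $N$, where it is reset to $[0,1]$. Start the chain from its stationary distribution, and let the loss at time $t$ be $\I{\theta\notin S_t}$. With probability at least $1-n/N$, no reset occurs. Any interior point $\theta$ of $S_n$ then has $\hat L_n(\theta)=0$ and $L_n(\theta)=1/2$.
\end{example}

\begin{example}[A finite VC-dimension is not enough]\label{ex:girth}
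For all $n$ and $D\ge3$, there is a finite connected $D$-regular graph of girth larger than $2n$ \cite{ES}. Let $Z_t=S_t$ be its stationary simple random walk. The models are the paths $\Gamma$ with at most $n$ edges, with loss $\I{z\notin\Gamma}$.

If three vertices lie on such a path, every such path through the outer two contains the middle one. The VC-dimension is therefore at most two. With probability at least $1-n/D$, the walk does not backtrack. Its own trace then has empirical risk $0$ and conditional risk at least $1-2/D$. A disjoint union over $n$ and $D$ gives a single class of VC-dimension at most two that admits no rate.
\end{example}

\section{Optimal rates for one parameter}
\label{sec:one}

When $d=1$, the exponent can be determined. The basic case is the Kolmogorov distance between the empirical distribution of real data and the average of their conditional distributions. The next two results are proved in App.~\ref{app:upper} and~\ref{app:lower}.

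\begin{theorem}[Upper bounds for one parameter]\label{thm:upper}
For every tame loss with $d=1$, every reversible chain and all $n\ge2$,
$$
\E\sup_\theta|L_n(\theta)-\hat L_n(\theta)|\le C\left(\frac{\log n}{n}\right)^{1/3}.
$$
If $Z_t$ is a function of $S_t$ alone, the exponent improves to $1/2$.
\end{theorem}

The exponent $1/2$ is already optimal for independent data. The cube root is also unavoidable.

\begin{theorem}[Cube-root lower bound]\label{thm:lower}
Let $\ell(\theta,z)=1-\I{z_1\le\theta\le z_2}$ for $\theta\in\R$ and $z\in\R^2$. For every $n$, there are a reversible chain with finitely many states and a map $u$ such that
$$
\E\sup_\theta\big(L_n(\theta)-\hat L_n(\theta)\big)\ge\tfrac1{21}\,n^{-1/3}.
$$
\end{theorem}

\section{Application to scenario-based optimization}
\label{sec:scenario}

Let $Z_t=u(S_t)$ be scenarios driven by a reversible chain. For a constraint function $f:\R^p\times\R^d\to\R$, consider the program
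\begin{equation}\label{eq:program}
\min_{\theta\in\Theta}J(\theta)\quad\text{s.t.}\quad f(Z_s,\theta)\le0,\quad s=0,\dots,t.
\end{equation}
If $f$ is tame, Theorem~\ref{thm:main} applies to the loss $\I{f(z,\theta)>0}$. Thus, with probability at least $1-\delta$, every point feasible for $t=n$ has conditional violation probability $L_n(\theta)\le C(\log(e/\delta)/n)^{\gamma_d}$. This requires no convexity.

\subsection{Violation of the next scenario in convex programs}

The bound above averages over the states already visited. For convex programs, we can also control the scenario that actually comes next (proof in App.~\ref{app:scenario}).

\begin{theorem}\label{thm:scenario}
Let $f$ be tame and convex in $\theta$. There is a sequence $\epsilon_n\to0$, depending only on $f$, with the following property. For every reversible chain and all convex $\Theta$ and $J$ such that \eqref{eq:program} has a unique solution $\hat\theta_t$ for each $t\ge0$,
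$$
\frac1n\sum_{t=1}^nP\{f(Z_t,\hat\theta_{t-1})>0\}\le\epsilon_n.
$$
\end{theorem}

This covers linear, quadratic and semidefinite constraints. By stationarity, the left-hand side is also the probability that the next scenario is violated when the program uses the last $\tau$ scenarios, with $\tau$ uniform on $\{1,\dots,n\}$.

\subsection{The number of variables does not suffice}

For independent scenarios, the $t$th term above is at most $d/(t+1)$ for every convex $f$ \cite{CC}. Under reversibility, the dependence on $f$ cannot be removed, even in the plane.

\begin{proposition}
For every $n$ and $\epsilon>0$, there are a convex program with $d=2$ and a reversible chain such that $P\{f(Z_t,\hat\theta_{t-1})>0\}\ge1/2-\epsilon$ for all $1\le t\le n$.
\end{proposition}
\begin{proof}
Take the walk of Example~\ref{ex:girth} and number the vertices $1,\dots,N$. Let $g_z$ be the piecewise linear interpolation of the values
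$$
g_z(a)=a^2+\frac{\mathrm{dist}(a,z)}{4N},\qquad a=1,\dots,N,
$$
extended linearly beyond $[1,N]$. The second term lies in $[0,1/4]$, so $g_z$ is convex and strictly increasing. Minimize $w$ over $(s,w)\in\R^2$, with $f(z,(s,w))=\max\{z-s,\,g_z(s)-w\}$.

The solution for $Z_0,\dots,Z_{t-1}$ has $s=Z_i$, the largest vertex visited, and $w=\max_{j<t}g_{Z_j}(Z_i)$. Given that the walk does not backtrack, reversibility implies that $i\le(t-1)/2$ with probability at least $1/2$. In that case, $Z_t$ is farther from $Z_i$ than all earlier vertices, and its constraint is violated. It remains to take $D\ge n/\epsilon$.
\end{proof}

\section{Conclusions}

Time-reversal symmetry suffices for uniform bounds on the conditional risk of tame classes, with neither mixing nor a finite sequential dimension. The relevant property of the class is its order structure, which the VC-dimension does not capture.

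Two quantitative questions remain. Does the exponent $1/3$ hold, up to logarithmic factors, for every tame class? Can the convergence in Theorem~\ref{thm:scenario} be made polynomial?

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We prove a version for blocks by induction on $d$. For $b\ge1$, let $V_k=S_{kb}$ and $W_k=(S_{(k-1)b},\dots,S_{kb})$. For a bounded function $g(\theta,w)$, let
$$
\Delta_K(g)=\sup_\theta\Big|\frac1K\sum_{k=1}^K\big(g(\theta,W_k)-\E[g(\theta,W_k)\mid V_{k-1}]\big)\Big|.
$$

\begin{proposition}\label{prop:blocks}
For every tame $h:\R^d\times\R^p\to[0,1]$, there is a constant $C$ with the following property. Let $g(\theta,w)=\E_\omega h(\theta,u(w,\omega))$, where $u$ is measurable and $\omega$ is an auxiliary random variable. Then, for every reversible chain and all $b,K,q\ge1$,
$$
\|\Delta_K(g)\|_{L^q}\le C(q/K)^{\gamma_d}.
$$
\end{proposition}

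Theorem~\ref{thm:main} is the case $b=1$, followed by Markov's inequality with $q=\log(e/\delta)$. For $d=0$, the proposition follows from Azuma's inequality. Assume that it holds for $d-1$, and write $\theta=(c,s)\in\R^{d-1}\times\R$. We may suppose that $q\le K$.

\paragraph{Step 1: reduction to half-lines.}
By Minkowski's inequality, we may fix $\omega$. Writing $h=\int_0^1\I{h>\lambda}\,d\lambda$ and appending $\lambda$ to $u$, we may also assume that $h$ is an indicator function.

By (T2), the set $\{s:h(c,s,z)=1\}$ is a union of a bounded number of disjoint intervals. By (T1), their endpoints, and whether these are included, depend tamely on $(c,z)$. Hence $h$ is a sum of a bounded number of terms $\pm\I{y(c,z)\le s}$ or $\pm\I{y(c,z)<s}$, where $y$ is tame with values in $\overline\R$. Unused terms have $y=+\infty$.

Fix one such $y$. Let $Y_k=y(c,u(W_k))$, let $\kappa_x$ be the distribution of $Y_1$ given $V_0=x$, and let
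$$
\zeta_k=\delta_{Y_k}-\kappa_{V_{k-1}}.
$$
All these objects depend on $c$. Each $\zeta_k$ has total mass zero, total variation at most $2$, and mean zero given $W_1,\dots,W_{k-1}$ and $V_0$. Also, $\|\zeta_k\|\le1$. It suffices to bound
$$
D=\sup_c\Big\|\frac1K\sum_{k=1}^K\zeta_k\Big\|.
$$

\paragraph{Step 2: three statistics of a group of blocks.}
Fix $m\le K$. Let $\mu^r_x$ be the average of the distributions of $Y_1,\dots,Y_r$ given $V_0=x$, and let
$$
\phi_r(x,x')=T(\mu^r_x,\mu^r_x,\mu^r_{x'}-\mu^r_x).
$$
With the weights $w_j=(m-j)/m^2$, define three functions of $c$ and of $(W_1,\dots,W_m)$:
$$
G=\En\Big(\frac1m\sum_{k=1}^m\delta_{Y_k},\ \frac1m\sum_{k=1}^m\kappa_{V_{k-1}}\Big),
$$
$$
G^+=\sum_{j=1}^{m-1}w_j\,\phi_{m-j}(V_{j-1},V_j),\qquad
G^-=\sum_{j=1}^{m-1}w_j\,\phi_{m-j}(V_j,V_{j-1}).
$$
By telescoping, $\E[\mu^r_{V_1}\mid V_0=x]-\mu^r_x$ is $1/r$ times a difference of two probability measures. Since $T(\mu^r_x,\mu^r_x,\cdot)$ integrates a function with values in $[0,1]$, we get $\E[\phi_r(V_0,V_1)\mid V_0]\le1/r$. The reversed chain has the same kernel. Therefore, for all $c$,
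\begin{equation}\label{eq:drift}
\E[G^+\mid V_0]\le1/m,\qquad \E[G^-\mid V_m]\le1/m.
\end{equation}

\paragraph{Step 3: a bound on the conditional mean of $G$.}
We claim that, for all $c$,
\begin{equation}\label{eq:G}
\E[G\mid V_0]\le\frac3m+12\big(\E[G^++G^-\mid V_0]\big)^{1/3}.
\end{equation}
Write $G=m^{-3}\sum_{i,j,k}T(\zeta_i,\zeta_j,\delta_{Y_k})$. The terms with a repeated index contribute at most $3/m$. If the indices are distinct and the largest is $i$ or $j$, the term has conditional mean zero. By the symmetry of $T$ in its first two arguments, what remains is twice the sum over $i<j<k$.

Condition on the first $j$ blocks. This replaces $\sum_{k>j}\delta_{Y_k}$ by $(m-j)\mu^{m-j}_{V_j}$. Since $\zeta_j$ has conditional mean zero, we may further replace $\mu^{m-j}_{V_j}$ by
$$
\sigma_j=\mu^{m-j}_{V_j}-\mu^{m-j}_{V_{j-1}}.
$$
By \eqref{eq:cyclic},
$$
|T(\zeta_i,\zeta_j,\sigma_j)|=|T(\zeta_j,\sigma_j,\zeta_i)+T(\sigma_j,\zeta_i,\zeta_j)|\le4\|\sigma_j\|.
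$$
There are fewer than $m$ values of $i$, so
$$
\E[G\mid V_0]\le\frac3m+8\sum_{j=1}^{m-1}w_j\,\E[\|\sigma_j\|\mid V_0].
$$
Finally, $\sum_jw_j\le1$, and \eqref{eq:energy} gives $\sum_jw_j\|\sigma_j\|^3\le3(G^++G^-)$. H\"older's inequality yields \eqref{eq:G}.

\paragraph{Step 4: the induction hypothesis applies to $G$ and $G^-$.}
Both are linear combinations of terms $T(\alpha_1,\alpha_2,\alpha_3)$, with coefficients whose absolute values sum to at most $4$. Each $\alpha_i$ is the distribution of $y(c,u(W))$ for a random block $W$. This block is either drawn from the group, or drawn from a fresh trajectory started at one of the states of the group. In both cases, $W$ is a measurable function of the group and of auxiliary randomness, and it does not depend on $c$.

Each term thus has the form required in Proposition~\ref{prop:blocks}, with block length $mb$ and with the function
$$
h'(c,(z_1,z_2,z_3))=T(\delta_{y(c,z_1)},\delta_{y(c,z_2)},\delta_{y(c,z_3)}).
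$$
This function is tame, because it depends only on the order of three values of $y$. It has $d-1$ parameters and does not depend on $m$.

Split the first $Nm$ blocks into $N=\lfloor K/m\rfloor$ groups, and let
$$
\xi=\Delta_N(G)+\Delta_N(G^-)+\Delta^{\rm rev}_N(G^-).
$$
The last term is computed for the reversed chain, that is, by conditioning on the final state of each group. The variable $\xi$ is bounded by an absolute constant, and the induction hypothesis gives $\|\xi\|_{L^q}\le C(q/N)^{\gamma_{d-1}}$.

\paragraph{Step 5: conclusion.}
Let $\mathrm{av}$ denote the average over the groups. By \eqref{eq:drift}, simultaneously for all $c$,
$$
\mathrm{av}\,\E[G^-\mid\text{initial state}]\le\mathrm{av}\,G^-+\Delta_N(G^-)\le1/m+\xi.
$$
Combining this with \eqref{eq:G}, the first bound in \eqref{eq:drift} and Jensen's inequality, we obtain
$$
\mathrm{av}\,G\le\xi+3/m+12(2/m+\xi)^{1/3}.
$$
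By \eqref{eq:energy} and the triangle inequality,
$$
D\le\frac mK+\sup_c\,(3\,\mathrm{av}\,G)^{1/3}\le\frac mK+C(1/m+\xi)^{1/9}.
$$
Let $a=\gamma_{d-1}/(1+\gamma_{d-1})\le1/3$ and $m=\lceil(K/q)^a\rceil$. Then $1/m$, $m/K$ and $\|\xi\|_{L^q}$ are all at most $C(q/K)^a$. Hence $\|D\|_{L^q}\le C(q/K)^{a/9}$, and $a/9=\gamma_d$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

By Step~1 of App.~\ref{app:main}, it suffices to bound $\E\|\sum_{t=1}^n\zeta_t\|$ when $Y_t=y(S_{t-1},S_t)$ for a measurable $y$. This norm is at most
$$
\max_k\sum_t\zeta_t([-\infty,Y_k])+\max_k\sum_t\zeta_t([Y_k,\infty]).
$$
Replacing $y$ by $-y$ exchanges the two terms, so we treat the first. Let $K$ be the smallest maximizing index.

\paragraph{Step 1: isolating the antisymmetric part.}
Let
$$
f_s(x,x')=\I{y(x,x')\le s},\qquad g_s(x,x')=f_s(x,x')-f_s(x',x),
$$
and $\bar f_s(x)=\kappa_x([-\infty,s])$. For $s=Y_k$, up to an error of at most $2$, the sum $\sum_t\zeta_t([-\infty,s])$ equals
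$$
\sum_{t>k}\big(f_s(S_{t-1},S_t)-\bar f_s(S_{t-1})\big)
+\sum_{t<k}\big(f_s(S_t,S_{t-1})-\bar f_s(S_t)\big)
+\sum_{t<k}g_s(S_{t-1},S_t).
$$
Given $(S_{k-1},S_k)$, the first sum is a martingale, and the second is a martingale in reversed time. By Azuma's inequality, their maxima over $k$ have expectation $O(\sqrt{n\log n})$. If $y$ depends only on its second argument, the third sum telescopes. This proves the second claim of the theorem.

In general, let $\vartheta_t=Y_K$ for $t<K$, and $\vartheta_t=+\infty$ otherwise. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of the chain, and set
$$
(\vartheta,X,X')=(\vartheta_\tau,S_\tau,S_{\tau-1}).
$$
The pair $(X,X')$ is exchangeable. Since $g_{+\infty}=0$, it remains to prove that $|\E g_\vartheta(X',X)|\le C\lambda^{1/3}$, where $\lambda=(\log n)/n$.

\paragraph{Step 2: two properties of $\vartheta$.}
Let $\rho_x$ be the distribution of $\vartheta$ given $X=x$, and $\rho_{x,x'}$ its distribution given $(X,X')=(x,x')$. The variable $\vartheta_t$ is a function of $(K,S_t,\dots,S_n)$, and $\tau$ is independent of $(X,X')$ by stationarity. The Markov property and the chain rule for mutual information give
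\begin{equation}\label{eq:info}
\E\,\KL(\rho_{X,X'}\|\rho_X)=I(\vartheta;X'\mid X)\le\frac1n\sum_{t=1}^nI(K;S_{t-1}\mid S_t,\dots,S_n)\le\lambda.
\end{equation}
Next, let $\Phi_x(s)=T(\rho_x,\rho_x,\delta_s)\in[0,1]$ and $\psi=\Phi_X-\Phi_{X'}$. The sequence $\vartheta_t$ changes at most once. Hence $\sum_t(\Phi_{S_t}-\Phi_{S_{t-1}})(\vartheta_t)$ consists of two telescoping sums, and
\begin{equation}\label{eq:tele}
\Big|\E\int\psi\,d\rho_{X,X'}\Big|\le2/n.
\end{equation}

\paragraph{Step 3: $\rho_X$ and $\rho_{X'}$ are close.}
Let $\En=\En(\rho_X,\rho_{X'})$. By \eqref{eq:energy} and exchangeability,
$$
\E\,\En=2\,\E\big[T(\rho_{X'},\rho_{X'},\rho_X)-\tfrac13\big]=-2\,\E\int\psi\,d\rho_X.
$$
We have $|\psi|\le1$. We also have $\int\psi^2d\rho_X\le4\En$, because $|a^2-b^2|\le2|a-b|$ on $[0,1]$. Apply the entropy inequality to $\psi/16$, using $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$
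\int\psi\,d(\rho_{X,X'}-\rho_X)\le16\,\KL(\rho_{X,X'}\|\rho_X)+\En/4.
$$
With \eqref{eq:info} and \eqref{eq:tele}, we obtain $\E\,\En\le4/n+32\lambda+\E\,\En/2$. Hence $\E\,\En\le C\lambda$, and \eqref{eq:energy} yields $\E\|\rho_X-\rho_{X'}\|\le C\lambda^{1/3}$.

\paragraph{Step 4: conclusion.}
By \eqref{eq:info} and Pinsker's inequality, $\E g_\vartheta(X',X)$ is within $\sqrt{2\lambda}$ of
$$
\E\int g_s(X',X)\,\rho_X(ds)=\frac12\,\E\int g_s(X',X)\,(\rho_X-\rho_{X'})(ds).
$$
The equality uses the antisymmetry of $g_s$. As a function of $s$, $g_s$ is a difference of two indicators of half-lines. The last expression is therefore at most $\E\|\rho_X-\rho_{X'}\|$ in absolute value. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first exhibit a bias in a randomly changing coordinate system on the line. We then realize these coordinate systems as the states of a finite reversible chain.

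\paragraph{Step 1: random changes of coordinates.}
Let $g$ be the odd increasing bijection of $\R$ with $g(v)=2v$ on $[0,1]$, $g(v)=(v+3)/2$ on $[1,3]$, and $g(v)=v$ for $v\ge3$. Let $g_a(v)=a+g(v-a)$ and $L=3+\lceil3n^{1/3}\rceil\le7n^{1/3}$. Draw independent maps $G_1,\dots,G_n$ of the form $g_a^{\pm1}$, with $a$ uniform on $[-L,L]$ and an independent fair sign. Say that a map \emph{hits} $v$ if it equals some $g_a$ with $|v-a|\le1$. Any fixed point is hit with probability at most $1/(2L)$.

Define $v_n=0$ and $v_{t-1}=G_t^{-1}(v_t)$. The functions $g^{\pm1}(v)-v$ are odd, bounded by $1$ and supported on $[-3,3]$. Thus $v_n,v_{n-1},\dots$ is a martingale until it leaves $[-L+3,L-3]$, with increments of conditional variance at most $3/L$. By Doob's inequality, it leaves this interval with probability at most $3n/(L(L-3)^2)\le1/9$.

The map $G_t$ hits $v_{t-1}$ exactly when $G_t=g_a$ with $|v_t-a|\le2$. Since $G_t$ is independent of $v_t$, this has conditional probability $1/L$ when $|v_t|\le L-3$. Therefore, for every $t$,
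\begin{equation}\label{eq:bias}
P\{G_t\text{ hits }v_{t-1}\}-\sup_vP\{G_t\text{ hits }v\}\ge\frac{8}{9L}-\frac1{2L}>\frac1{3L}.
\end{equation}
Now draw $a$ uniformly from the grid $R^{-1}\mathbb Z\cap[-L,L]$ instead. As the integer $R$ grows, both terms on the left of \eqref{eq:bias} converge to their previous values. Indeed, $v_t$ is continuous in the centers, and $|v_t-a|=2$ has probability zero in the limit. Fix $R$ so that the difference still exceeds $1/(3L)$ for all $t$. Let $\mathcal G$ be the resulting finite set of maps.

\paragraph{Step 2: a nearly invariant random embedding.}
Let $F$ be the set of images of $R^{-1}\mathbb Z\cap[-L-2,L+2]$ under compositions of at most $n$ maps of $\mathcal G$, including the empty composition. Let $F'=F\cup\bigcup_{G\in\mathcal G}G(F)$. We claim that, for any $\eta>0$ and $N$ large enough, there is a random strictly increasing map $\varphi:F'\to\{1,\dots,N\}$ such that
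\begin{equation}\label{eq:invariant}
\sum_{G\in\mathcal G}d_{TV}\big(\varphi\circ G|_F,\ \varphi|_F\big)\le\eta,
\end{equation}
where $d_{TV}$ is the total variation distance between the distributions.

Suppose not, and identify increasing maps on $F$ with their images. By the minimax theorem, there are functions $\chi_G$ from the $|F|$-element subsets of $\{1,\dots,N\}$ to $[0,1]$ such that every increasing $\varphi$ satisfies
$$
\sum_{G}\big[\chi_G(\varphi(G(F)))-\chi_G(\varphi(F))\big]>\eta.
$$
Color each subset by the vector $(\lfloor|\mathcal G|\chi_G/\eta\rfloor)_{G\in\mathcal G}$. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives a set of size $|F'|$ whose $|F|$-element subsets all have the same color. For the map $\varphi$ with this image, the sum is less than $\eta$, a contradiction.

\paragraph{Step 3: the chain.}
The states are strictly increasing maps $F\to\{1,\dots,N\}$. Draw $\varphi$ as in \eqref{eq:invariant} and an independent uniform $H\in\mathcal G$. Let $(x,G,x')$ be one of
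$$
(\varphi\circ H|_F,\ H,\ \varphi|_F)\qquad\text{and}\qquad(\varphi|_F,\ H^{-1},\ \varphi\circ H|_F),
$$
each with probability $1/2$. The distribution of $(x,x')$ is symmetric, and so defines a reversible chain.

For $v,v'\in F$, we have $x(v)=x'(v')$ if and only if $v'=G(v)$. Thus $(x,x')$ determines $G$ on the grid. This identifies $G$ through the two grid points that it moves by $+1$ and $-1$. Let $G_t$ now be the map attached to $(S_{t-1},S_t)$. Set $Z_t=(S_{t-1}(a-1),S_{t-1}(a+1))$ if $G_t=g_a$, and $Z_t=(1,0)$ if $G_t=g_a^{-1}$.

Define $v_t\in F$ as in Step~1, and take $\theta=S_n(0)$. Then $\theta=S_t(v_t)$ for all $t$. So $\theta$ has zero loss on a transition from $S_{t-1}$ exactly when the attached map hits $v_{t-1}$.

By \eqref{eq:invariant}, the distribution of $G_t$ given $S_{t-1}$ is at expected total variation distance at most $2\eta$ from the uniform one. Consequently, $(G_1,\dots,G_n)$ is within $2n\eta$ of an independent uniform sequence. It follows that $\E[L_n(\theta)-\hat L_n(\theta)]$ is at least the average over $t$ of the grid version of the left-hand side of \eqref{eq:bias}, minus $2(n+1)\eta$. For small $\eta$, this exceeds $1/(3L)\ge n^{-1/3}/21$. \qed

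\section{Proof of Theorem~\ref{thm:scenario}}
\label{app:scenario}

Say that $\theta$ \emph{violates} $z$ if $f(z,\theta)>0$. We first show that violations can rarely begin at a given time and then persist at many scales, even when $\theta$ is chosen in hindsight.

\begin{lemma}\label{lem:onset}
For all $\eta,\delta\in(0,1)$ and every integer $k_0\ge1$, there are integers $k_0<k_1<\dots<k_r$, with $k_1\ge2/\eta$, such that the following event has probability at most $\delta$ under every reversible chain:
\begin{quote}
some $\theta$ violates none of $Z_{-k_r},\dots,Z_0$ and, for each $i=1,\dots,r$, violates at least $\eta k_i$ of $Z_1,\dots,Z_{k_i}$.
\end{quote}
\end{lemma}
\begin{proof}
By (T3), the sets $\{z:f(z,\theta)>0\}$ have a finite VC-dimension $v$. Let $M=\lceil(2/\eta)\log2r\rceil$, with $r$ so large that $(2rM+1)^v2^{-r}\le\delta/4$. For an integer $K$ to be chosen, let $k_i=\lceil2K/\eta\rceil k_{i-1}$.

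For each $i$, independently draw $N$ uniformly from $\{1,\dots,K\}$ and $\tau_1,\dots,\tau_M$ uniformly from $\{1,\dots,k_i-Kk_{i-1}\}$. Let
$$
\xi_i=(Z_{Nk_{i-1}+\tau_l})_{l\le M}\in\R^{pM}.
$$
Define $\xi_i'$ in the same way from $(Z_{-t})$, with new draws. Let $h$ be the indicator that some $\theta$ violates an entry of every $\xi_i$ and no entry of any $\xi'_i$. By (T1), $h$ is a tame function of these $2r$ vectors.

The range sampled by $\xi_i$ omits at most $\eta k_i/2$ times of $\{1,\dots,k_i\}$. On the event of the lemma, $h=1$ therefore has conditional probability at least $1-r(1-\eta/2)^M\ge1/2$. It suffices to prove that $\E h\le\delta/2$.

\emph{Decoupling the scales.} Replace $\xi_r,\xi'_r,\xi_{r-1},\dots,\xi'_1$, in this order, by vectors computed from fresh trajectories started at $S_0$. Consider the replacement of $\xi_i$; that of $\xi_i'$ is symmetric. Use the notation of App.~\ref{app:main} with $b=k_{i-1}$. The other arguments of $h$ can be generated from $W_1$ and from randomness independent of $(S_t)_{t\ge0}$. Averaging over this randomness gives a function $g(\xi,W_1)$ covered by Proposition~\ref{prop:blocks}, with parameter $\xi\in\R^{pM}$.

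Let $\nu_x$ be the distribution of $(Z_{\tau_l})_{l\le M}$ given $S_0=x$. A fresh trajectory from $S_0$ can be represented by the past of the chain. Thus, before and after the replacement, $\E h$ equals respectively
$$
\frac1K\sum_{N=1}^K\E\int g(\xi,W_1)\,\nu_{V_N}(d\xi)
\qquad\text{and}\qquad
\frac1K\sum_{N=1}^K\E\int g(\xi,W_1)\,\nu_{V_{-N}}(d\xi).
$$
In the second expression, the reflection $t\mapsto b-t$ turns $W_1$ into the reversed block $W_1^{\rm rev}$, and $V_{-N}$ into $V_{N+1}$. Changing $N+1$ to $N$ costs at most $1/K$. Now shift each term of both expressions so that $V_N$ becomes $V_K$. The two expressions then differ by at most
$$
\frac1K+\E\sup_\xi\Big|\frac1K\sum_{k=1}^K\big(g(\xi,W_k)-g(\xi,W_k^{\rm rev})\big)\Big|.
$$
With $\bar g(\xi,x)=\E[g(\xi,W_1)\mid V_0=x]$, the inner sum equals
$$
\sum_k\big(g(\xi,W_k)-\bar g(\xi,V_{k-1})\big)-\sum_k\big(g(\xi,W_k^{\rm rev})-\bar g(\xi,V_k)\big)+\bar g(\xi,V_0)-\bar g(\xi,V_K).
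$$
Apply Proposition~\ref{prop:blocks} in both directions of time. Each replacement changes $\E h$ by at most $CK^{-\gamma_{pM}}$, where $C$ depends only on $f$, $r$ and $M$. Choose $K$ so that the $2r$ replacements cost at most $\delta/4$ in total.

\emph{Symmetrization.} After the replacements, the $2r$ vectors are independent given $S_0$, and $\xi_i$ and $\xi'_i$ have the same conditional distribution. We may therefore swap each pair at random. By Sauer's lemma, the parameters $\theta$ produce at most $(2rM+1)^v$ patterns of violations on the entries. Each pattern witnesses $h=1$ for at most one of the $2^r$ choices of swaps. Hence $\E h\le\delta/4$ after the replacements, and $\E h\le\delta/2$ before them.
\end{proof}

We now prove the theorem. Fix $\delta\in(0,1)$ and let $m_0=1$. For $j=0,\dots,d-1$, apply Lemma~\ref{lem:onset} with $\eta=\delta/m_j$ and $k_0=\lceil1/\delta\rceil$. Let $m_{j+1}>m_j$ be the resulting $k_r$.

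Call $t$ a \emph{failure} if $\hat\theta_{t-1}$ violates $Z_t$. By uniqueness, $J(\hat\theta_t)>J(\hat\theta_{t-1})$ at a failure. The convex set $\{\theta\in\Theta:J(\theta)<J(\hat\theta_t)\}$ misses the intersection of the constraints up to time $t$, which is nonempty. By Helly's theorem, there is a set $B_t\subset\{0,\dots,t\}$ of at most $d$ indices such that every $\theta\in\Theta$ cheaper than $\hat\theta_t$ violates a scenario indexed by $B_t$. In particular, $t\in B_t$.

At most $d-1$ of the numbers $t-s$, $s\in B_t$, are positive. So one of the $d$ ranges $[m_j,m_{j+1})$ contains none of them, and we then say that $t$ has \emph{type} $j$. Let $R_j$ be the set of failures of type $j$ in $\{1,\dots,n\}$, and let $k_1,\dots,k_r$ be the scales of stage $j$.

Call $t\in R_j$ \emph{sparse} if $|R_j\cap(t,t+k_i]|<\delta k_i$ for some $i\ge1$. Cover the sparse times greedily, from left to right, by the corresponding intervals $[t,t+k_i]$. These intervals are disjoint, and each contains at most $\delta k_i+1\le2\delta k_i$ elements of $R_j$. There are thus at most $2\delta(n+m_d)$ sparse times.

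Let $t\in R_j$ be a time that is not sparse, with $t\ge m_d$. For each $t'\in R_j\cap(t,t+k_i]$, the point $\hat\theta_t$ is cheaper than $\hat\theta_{t'}$. It therefore violates some $Z_s$ with $s\in B_{t'}$, and necessarily $s>t$. Then $t'-s<k_i\le m_{j+1}$, which forces $t'-s<m_j$ because $t'$ has type $j$. Each $s$ thus serves at most $m_j$ values of $t'$, and $\hat\theta_t$ violates at least $\delta k_i/m_j$ of $Z_{t+1},\dots,Z_{t+k_i}$. It violates none of $Z_0,\dots,Z_t$. The event of Lemma~\ref{lem:onset}, shifted to time $t$, therefore occurs, and this event has probability at most $\delta$.

The expected number of failures is consequently at most
$$
d\,\big(2\delta(n+m_d)+m_d+\delta n\big).
$$
Since $m_d$ depends only on $f$ and $\delta$, and $\delta$ is arbitrary, the theorem follows. \qed

\end{document}
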